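\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\BA{\boldsymbol{A}} \def\BH{\boldsymbol{H}} \def\BI{\boldsymbol{I}}
\def\BL{\boldsymbol{L}} \def\BQ{\boldsymbol{Q}} \def\BS{\boldsymbol{S}}
\def\BU{\boldsymbol{U}} \def\BV{\boldsymbol{V}}
\def\BPi{\boldsymbol{\Pi}} \def\BPhi{\boldsymbol{\Phi}}
\def\Be{\boldsymbol{e}} \def\Bf{\boldsymbol{f}} \def\Bg{\boldsymbol{g}}
\def\Bu{\boldsymbol{u}} \def\By{\boldsymbol{y}} \def\one{\boldsymbol{1}}
\def\cV{\mathcal{V}} \def\EE{\mathbb{E}} \def\ZZ{\mathbb{Z}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Graphs on Which Band-Limited Scattering Is Slow\\ for Every Mean-Zero Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

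\begin{document}
\maketitle

\begin{abstract}
We study the graph scattering transform of Zou and Lerman with band-limited wavelets and window scale $J\ge0$. For every large $N$, we construct an unweighted graph with $N$ vertices on which every mean-zero signal still has a fraction $e^{-4m/N}+O(1/\log N)$ of its energy unextracted after $m$ layers. Their worst-case bound, about $e^{-2m/N}$, is thus sharp up to a factor of two in the exponent for all these signals at once. We also prove that the order $1/\log N$ is optimal for unweighted graphs.
\end{abstract}

\section{Introduction}

A scattering transform has infinitely many layers, of which only a few are ever computed. The usual justification is that little energy reaches the deep layers \cite{Mal,BM}. Zou and Lerman \cite{ZL} built such a transform from the graph wavelets of \cite{HVG}. They proved that on a graph with $N$ vertices, each layer after the first extracts at least a fraction $2/N$ of the energy that reaches it. This guarantee is useful only at depths of order $N$, and it looks pessimistic. Their argument for its sharpness uses signals with two nonzero entries, whereas in their experiment on images three layers extract nearly everything. Their theorems on stability to graph manipulations accordingly assume that the energy of the input decays fast.

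Later works extend the exponential upper bound to diffusion wavelets \cite{PTGWH}, to measure spaces \cite{Chew} and to general spectral filters \cite{KK}. On graphs, their rates also deteriorate as the graph grows. Lower bounds have been studied mainly in Euclidean space. Waldspurger \cite{Wal} proved exponential decay for Sobolev inputs and suitable one-dimensional wavelets, while F\"uhr and Getter \cite{FG} showed that the decay is arbitrarily slow on dense sets of square-integrable inputs. Getter \cite{Get} recently designed a filter bank for which one band-limited input has subexponential decay.

In the Euclidean wavelet setting, slow signals therefore coexist with a large class of fast ones. The complete graph also has both kinds. There, the energy of a spike shrinks by only $(1-2/N)^2$ per layer, but a balanced $\pm1$ signal is exhausted in two layers. One may hope to improve the bound of \cite{ZL} on all graphs by assuming that the signal is smooth, spread out or random.

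We show that for band-limited wavelets, which include the Shannon wavelets used in \cite{ZL}, no such assumption can remove the need for depth of order $N$. We construct unweighted graphs of maximum degree at most $N^\varepsilon$ on which all mean-zero signals have asymptotically the same energy profile, $e^{-4m/N}$. The network collects their energy at one vertex that does not depend on the signal. When $N/\log N\ll m\ll N$, this vertex carries all but $o(1)$ of the input energy. We also prove a converse. Together, the two results show that on the worst unweighted graph, the first $M$ layers ($2\le M\le N$) extract a fraction $\Theta(1/\log N+M/N)$ of the energy of the \emph{best} mean-zero signal. We know of no earlier lower bound on the depth that holds for all signals on a graph, or even for white noise.

The proofs borrow three ideas. The link between the output energy and the $\ell^1$ norm comes from \cite{ZL}. Tracking the drift of energy toward low frequencies with a spectral weight goes back to \cite{Mal,Wal}. Widely separated frequencies are used to obtain slow decay in \cite{FG}. Our new ingredient is a graph on which the drift toward low frequencies concentrates every signal in space.

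Section \ref{sec:setting} recalls the transform. Section \ref{sec:slow} states the results and proves the shorter ones. Section \ref{sec:funnel} constructs the graphs and proves the main theorem.

\section{The graph scattering network}\label{sec:setting}

We follow the conventions of \cite{ZL}. Graphs are undirected and connected, with no self-loops and $N\ge2$ vertices. We write $\norm{\cdot}$ and $\norm{\cdot}_1$ for the $\ell^2$ and $\ell^1$ norms on $\mathbb{C}^N$, $\one$ for the all-ones vector, and $\abs{\Bg}$ for the entrywise modulus of $\Bg$.

\subsection{Wavelets on graphs}

Let $\BL$ be the unnormalized Laplacian of the graph. Let $\hat\phi,\hat\psi:[0,\infty)\to\mathbb{C}$ satisfy
\begin{equation}\label{eq:LP}
|\hat\phi(\omega)|^2+\sum_{j\ge1}|\hat\psi(2^{-j}\omega)|^2=1\quad\text{for every }\omega\ge0.
\end{equation}
In particular, $\hat\psi(0)=0$ and $|\hat\phi(0)|=1$. Given $J\in\ZZ$, the filters are
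\[
\BPhi=\hat\phi(2^J\BL)\quad\text{and}\quad \BQ_j=\hat\psi(2^{-j}\BL),\quad j>-J.
\]
For $0<\alpha\le1\le\beta$, we call the wavelets \emph{$(\alpha,\beta)$-band-limited} if $\hat\psi$ vanishes outside $[\alpha,\beta]$ and $\hat\phi$ vanishes outside $[0,\beta]$. No continuity is required. The Shannon and Meyer wavelets are examples. We refer to $[\alpha2^j,\beta2^j]$ as the $j$-th band.

\subsection{Scattering on graphs}

For a path $p=(j_1,\dots,j_m)$ of length $\abs{p}=m$, the propagated signal and the output are
\[
\BU[p]\Bf=\abs{\BQ_{j_m}\BU[(j_1,\dots,j_{m-1})]\Bf},\qquad \BS[p]\Bf=\BPhi\BU[p]\Bf,
\]
where $\BU[\emptyset]\Bf=\Bf$. The residual energy after $m$ layers is
\[
E_m(\Bf)=\sum_{\abs{p}=m}\norm{\BU[p]\Bf}^2 .
\]
Propositions 3.2 and 3.3 of \cite{ZL} state that
\begin{equation}\label{eq:ZL}
\sum_{\abs{p}<M}\norm{\BS[p]\Bf}^2=\norm{\Bf}^2-E_M(\Bf),
\qquad E_{m+1}(\Bf)\le\Big(1-\frac2N\Big)E_m(\Bf)\quad(m\ge1).
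\end{equation}
Since $\BQ_j\one=0$, the mean of $\Bf$ is never propagated. It therefore suffices to consider \emph{normalized} signals, meaning those with $\Bf\perp\one$ and $\norm{\Bf}=1$. Projecting on $\one$ shows that
\begin{equation}\label{eq:l1}
\norm{\BPhi\abs{\Bg}}^2\ge\norm{\Bg}_1^2/N,
\end{equation}
with equality when $\BPhi$ vanishes on $\one^\perp$.

\section{Slow energy decay for all signals}\label{sec:slow}

Our main result determines the residual energy of every signal on suitable graphs, and locates it.

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1\le\beta$ and $\varepsilon>0$. There are $C,c>0$, depending only on these parameters, with the following property. For every sufficiently large $N$ there is an unweighted graph $G_N$ with $N$ vertices, maximum degree at most $N^\varepsilon$, and a vertex $x_*$, such that
\begin{align}
\abs{\log E_m(\Bf)+\frac{4m}{N}}&\le\frac{C}{\log N}+\frac{m}{N^{1+c}},\label{eq:profile}\\
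\sum_{\abs{p}=m}\ \sum_{x\ne x_*}\abs{\BU[p]\Bf(x)}^2&\le C\exp\Big(-\frac{cm\log N}{N}\Big)+N^{-c}\label{eq:condense}
\end{align}
for all $(\alpha,\beta)$-band-limited wavelets, all $J\ge0$, all normalized $\Bf$ and all $m\ge0$.
\end{theorem}

Theorems 5.2 and 5.3 of \cite{ZL} assume that the outputs of paths of length at least $M$ have total energy at most $C_0\norm{\Bf}^2/N$. By \eqref{eq:ZL}, this total is $E_M(\Bf)$, and for fixed $C_0$ the assumption holds on any graph with $M=(\frac12+o(1))N\log N$. By \eqref{eq:profile}, the smallest valid $M$ on $G_N$ is $(\frac14+o(1))N\log N$ for every normalized signal. For fixed $M$ and $C_0$ and large $N$, no normalized signal on $G_N$ meets the assumption.

The next result shows that the error $1/\log N$ in \eqref{eq:profile} is optimal. It also shows that an error of this order requires degrees of polynomial size.

\begin{proposition}\label{prop:noise}
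Consider $(\alpha,\beta)$-band-limited wavelets, any $J\in\ZZ$, and an unweighted graph of average degree $\bar d$. If $\Bf$ is uniformly distributed over the real normalized signals, then
\[
\EE\,[1-E_2(\Bf)]\ge\frac{c}{\log(1+\bar d)},
\]
where $c>0$ depends only on $\alpha$ and $\beta$.
\end{proposition}

\begin{corollary}\label{cor:minimax}
Fix band-limited wavelets. Uniformly in $J\ge0$, $N\ge2$ and $M\ge2$,
\[
\min_G\ \max_{\Bf}\ \sum_{\abs{p}<M}\norm{\BS[p]\Bf}^2=\Theta\Big(\min\Big\{1,\ \frac1{\log N}+\frac MN\Big\}\Big),
\]
where $G$ ranges over unweighted graphs with $N$ vertices and $\Bf$ over normalized signals. The same holds with the maximum replaced by the expectation of Proposition \ref{prop:noise}.
\end{corollary}

An unweighted graph has only $O(\log N)$ octaves of spectrum. With arbitrary weights, each eigenvalue can have an octave of its own. This makes the problem much easier, removes the term $1/\log N$, and allows general wavelets.

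\begin{proposition}\label{prop:weighted}
Assume \eqref{eq:LP} and that $\hat\phi(\omega)\to0$ as $\omega\to\infty$. For every $J\in\ZZ$ and $N\ge5$, there is a weighted graph with $N$ vertices on which $E_m(\Bf)\ge(1-4/N)^m$ for all normalized $\Bf$ and all $m\ge0$.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:noise}}

By homogeneity, we may take $\Bf$ to be a standard real Gaussian vector in $\one^\perp$ and divide by $N-1$ at the end. Let $\lambda_1,\dots,\lambda_{N-1}$ be the nonzero eigenvalues of $\BL$, and set
\[
w_\phi=\sum_l|\hat\phi(2^J\lambda_l)|^2=\EE\norm{\BPhi\Bf}^2\le N,\qquad w_j=\sum_l|\hat\psi(2^{-j}\lambda_l)|^2 .
\]
The entry $\BQ_j\Bf(x)$ has second moment $(\BQ_j\BQ_j^*)(x,x)\le1$. Its real or imaginary part is a centered Gaussian with at least half of this variance. Hence $\EE\abs{\BQ_j\Bf(x)}\ge\pi^{-1/2}(\BQ_j\BQ_j^*)(x,x)$, and summing over $x$ gives $\EE\norm{\BQ_j\Bf}_1\ge\pi^{-1/2}w_j$. By \eqref{eq:l1} and Jensen's inequality,
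\begin{equation}\label{eq:noise}
\EE\sum_{\abs{p}<2}\norm{\BS[p]\Bf}^2\ge\frac1{\pi N}\Big(w_\phi^2+\sum_{j>-J}w_j^2\Big).
\end{equation}

Let $B=1+2\bar d$. The average of the $\lambda_l$ is at most $2\bar d$, so at most a quarter of them exceed $4B$. By the matrix-tree theorem, $\prod_l\lambda_l$ is $N$ times the number of spanning trees, and is thus at least $1$. Consequently
\[
\sum_l\log^+(1/\lambda_l)\le\sum_l\log(1+\lambda_l)\le(N-1)\log B,
\]
and at most a quarter of the $\lambda_l$ are below $B^{-4}$. So at least half of them lie in $[B^{-4},4B]$. This interval meets at most $C\log B$ bands, where $C$ depends on $\alpha$ and $\beta$. By \eqref{eq:LP}, the sum of $w_\phi$ and the $w_j$ of these bands is at least $(N-1)/2$. The Cauchy--Schwarz inequality now bounds \eqref{eq:noise} below by $c(N-1)/\log B$. Since $\log B\le2\log(1+\bar d)$, the proposition follows.

\subsection{Proof of Corollary \ref{cor:minimax}}

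The sum equals $1-E_M(\Bf)$, which is at most $1$. On $G_N$ it is also at most $-\log E_M(\Bf)\le C/\log N+5M/N$, by \eqref{eq:profile}. Bounded values of $N$ affect only the constants. Conversely, \eqref{eq:ZL} gives $1-E_M(\Bf)\ge1-e^{-M/N}$ on every graph, and Proposition \ref{prop:noise} gives $\EE[1-E_M(\Bf)]\ge c/\log N$.

\subsection{Proof of Proposition \ref{prop:weighted}}

We use the classical Helmert basis of $\one^\perp$. For $2\le k\le N$, let $\Bu_k$ be the unit vector proportional to $(1,\dots,1,1-k,0,\dots,0)$, with $k-1$ ones. Then $\norm{\Bu_k}_1^2=4(1-1/k)\le4(1-1/N)$. For an integer $r\ge1$, set $\lambda_k=2^{(N+1-k)r}$ for $k\le N$, set $\lambda_{N+1}=0$, and define
\[
\BL=\sum_{k=2}^N\lambda_k\Bu_k\Bu_k^*=\sum_{k=2}^N(\lambda_k-\lambda_{k+1})\sum_{i=2}^k\Bu_i\Bu_i^* .
\]
The inner sum is $1/k$ times the Laplacian of the complete graph on the first $k$ vertices. Thus $\BL$ is the Laplacian of a connected weighted graph.

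Let $\BA(k,l)=\sum_{j>-J}|\hat\psi(2^{-j}\lambda_k)\hat\psi(2^{-j}\lambda_l)|$. Expanding $\Bg\perp\one$ in our basis and applying the triangle inequality gives
\[
\sum_j\norm{\BQ_j\Bg}_1^2\le4(1-1/N)\norm{\BA}\norm{\Bg}^2.
\]
The diagonal entries of $\BA$ are at most $1$. An off-diagonal entry is at most the inner product of the square-summable sequence $(|\hat\psi(2^i)|)_{i\in\ZZ}$ with its shift by $(k-l)r$, so it tends to $0$ as $r\to\infty$. The norm of $\BPhi$ on $\one^\perp$ also tends to $0$. For large $r$, therefore,
\[
\norm{\BPhi\Bg}^2+\frac1N\sum_j\norm{\BQ_j\Bg}_1^2\le\frac4N\norm{\Bg}^2\quad\text{for all }\Bg\perp\one.
\]
The mean-zero parts of the signals $\abs{\BQ_j\Bg}$ have total energy $\norm{\Bg}^2$ minus the left side, which is at least $(1-4/N)\norm{\Bg}^2$. Since $\BQ_j\one=0$, this estimate can be iterated, and the proposition follows.

\section{Funnel graphs}\label{sec:funnel}

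We first describe the idea. By \eqref{eq:l1}, a signal spread over $s$ vertices loses a fraction of about $s/N$ of its energy in one layer. We split the vertices into blocks of size $O(N/\log N)$, arranged in a tree so that they shrink toward the root. Each wavelet sees only a small part of the graph, and each block in the tree carries one low-frequency eigenvector. This eigenvector is positive on its block and slightly negative on the parent block. The modulus flips that sign, and so passes some energy to the eigenvector of the parent. We choose the sizes so that this transfer is much faster than the loss. The root block is the single vertex $x_*$.

Throughout this section, $C$ and $c$ are positive constants that depend only on $\alpha,\beta,\varepsilon$. The constants in $O(\cdot)$ are absolute, and for vectors this notation refers to the $\ell^2$ norm.

\subsection{Construction}

Fix an integer $q\ge\max\{20,4/\varepsilon\}$. Fix an even integer $b\ge8\beta/\alpha$ that also exceeds a sufficiently large absolute constant. We assume that $N$ is large in terms of $q$ and $b$. Set
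\[
\theta=2^{1/q}-1,\qquad\Gamma=b^{25q^2/\theta},\qquad t_k=2^{k/q}\quad(k\in\ZZ),
\]
and note that $1/(2q)\le1-2^{-1/q}\le\theta\le1/q$. Let $K$ be the power of two with $\Gamma^{2K}\le N<\Gamma^{4K}$, and let $\ell=q\log_2K$. Then $t_\ell=K$ and $c\log N\le K\le C\log N$.

\paragraph{The tree.}
The root has level $\ell$. A node of level $k\ge1$ has two children if $k\equiv1\pmod q$ and one child otherwise, and its children have level $k-1$. There are $K$ leaves, all of level $0$. The subtree of a node of level $k$ has at most $\sum_{i=0}^k2\cdot2^{(k-i)/q}\le4qt_k$ nodes.

Number the nodes $1,\dots,T$ in post-order, so that each subtree is an interval that ends at its root. The root is $T$, and its only child is $T-1$. Write $k(v)$ for the level of $v$ and $v^+$ for its parent. Then
\begin{equation}\label{eq:tree}
T\le4qK,\qquad 1\le v^+-v\le5qt_{k(v)} .
\end{equation}
We add one more index $0$, called the hub, and regard it as the only child of every leaf. For $v\ge1$, let $\ch(v)$ be the set of children of $v$, and let $\nu_v=\abs{\ch(v)}\in\{1,2\}$.

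\paragraph{Nominal sizes.}
For $\gamma>1$, give the hub the nominal size $n=\gamma^K$, and give each node of level $k$ the nominal size $\sigma_k=\gamma^{K-t_k}$. Their total is at most $(T+1)\sqrt N<N$ when $\gamma=\Gamma$, and exceeds $N$ when $\gamma=\Gamma^4$. Choose $\gamma\in[\Gamma,\Gamma^4]$ so that the total is $N$. Since $Kn/\gamma\le N\le(T+1)n$,
\begin{equation}\label{eq:n}
cN/\log N\le n\le CN/\log N .
\end{equation}
Define $\delta_k=\gamma^{-\theta t_k/2}$ for $k\in\ZZ$, and $\Lambda=\sigma_{\ell-1}=\delta_{\ell-1}^{-2}$. The $\delta_k$ are decreasing, and $\delta_{-2}\le1/b$. For $0\le k<\ell$, the definitions and $q\ge20$ give
\begin{equation}\label{eq:delta}
\frac{\sigma_{k+1}}{\sigma_k}=\delta_k^2\ge\frac1\Lambda,\qquad
\frac{\sigma_k}{n}\le\delta_k^{40},\qquad
\delta_{k-2}^2\le\delta_k^{1.8},\qquad
n^{1/(2q)}\le\Lambda\le n^{1/q}.
\end{equation}
The choice of $\Gamma$ and the bound $K+T\le5qt_{\ell-1}$ give
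\begin{equation}\label{eq:b}
b^{5qt_k}\le\delta_k^{-2/(5q)}\le\delta_k^{-0.02},\qquad b^{K+T}\le\Lambda^{1/(5q)}\le\Lambda^{0.01}.
\end{equation}

\paragraph{The blocks.}
Each index $v$ receives a block $B_v$ of $s_v$ vertices. We take $B_T=\{x_*\}$. For $0\le v<T$ with nominal size $\sigma$, set
\[
a_v=\lceil\Lambda\rceil b^v,\qquad r=\max\{0,\lfloor\log_\Lambda\sigma\rfloor-2\}\le2q-2 .
\]
The exponent $r$ is the same for all nodes of a level. By \eqref{eq:b}, $\Lambda^r\le a_v^r\le\Lambda^{r+1}$, and it follows that $\Lambda\le\sigma/a_v^r\le\Lambda^3$.

Go through the hub and then the levels $0,\dots,\ell-1$. At each index, let $s_v$ be the largest multiple of $a_v^r$ for which the running total of the sizes does not exceed that of the nominal sizes. The shortfall after this step is less than $a_v^r\le\sigma/\Lambda$, which is at most the next nominal size. Hence $\sigma/2\le s_v\le2\sigma$. The last index, $T-1$, has $r=0$, and the nominal total at that point is the integer $N-1$. So the final shortfall is zero and $\sum_{v=0}^Ts_v=N$.

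Write $s_v=a_v^ra_v'$, where $\Lambda/2\le a_v'\le2\Lambda^3$. On $B_v$, place the Cartesian product of $r$ complete graphs of order $a_v$ and one complete graph of order $a_v'$.

\paragraph{Edges between blocks.}
Set $d_T=b$ and $d_v=b^{K+T-v}$ for $1\le v<T$. By \eqref{eq:tree} and \eqref{eq:b},
\begin{equation}\label{eq:d}
\frac{d_{v+1}}{d_v}\le\frac1b,\qquad\frac{d_T}{d_{T-1}}=b^{-K},\qquad\frac{d_{v^+}}{d_v}\ge\delta_{k(v)}^{0.02},\qquad d_1\le\Lambda^{0.01}.
\end{equation}
For $v\ge1$ and $z\in\ch(v)$, number the vertices of $B_z$ cyclically, and join the $i$-th vertex of $B_v$ to the vertices $i+1,\dots,i+d_v/\nu_v$ of $B_z$. Since $d_v\le s_z$ and $s_v\le s_z/4$, these edges are distinct, and each vertex of $B_z$ receives at most $d_v$ of them.

This completes the connected unweighted graph $G_N$. Each vertex has at most $\sum_vd_v\le2d_1$ neighbors outside its block, and its total degree is at most $\Lambda^4\le N^\varepsilon$.

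\subsection{Spectral properties}

Write $\BL=\BL_0+\BL_1$, where $\BL_0$ comes from the edges inside the blocks and $\BL_1$ from the other edges. The norm of $\BL_1$ is at most $4d_1\le4\Lambda^{0.01}$ on both $\ell^1$ and $\ell^2$. The kernel of $\BL_0$ consists of the signals that are constant on each block, and the other eigenvalues of $\BL_0$ are at least $\Lambda/2$.

By Weyl's inequality, $\BL$ has $T+1$ eigenvalues in $[0,4d_1]$, which we call \emph{low}. Its other eigenvalues are at least $\Lambda/2$, and we call them \emph{high}. Let $\BPi$ be the projection on the low eigenvectors, and let $\BPi_0$ be the projection on the kernel of $\BL_0$, which averages over each block. We write $1_I(\BL)$ for the spectral projection of an interval $I$.

\begin{proposition}\label{prop:proj}
For every $\omega\ge\Lambda/b$ there is $R\in[\omega,2\omega]$ such that $1_{[0,R]}(\BL)-1_{[0,R]}(\BL_0)$ has norm at most $\Lambda^{-0.98}$ on both $\ell^1$ and $\ell^2$. In particular, this bound holds for $\BPi-\BPi_0$.
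\end{proposition}

The next statement shows that a high-frequency signal feeds the low eigenvectors at a rate that exceeds the loss in \eqref{eq:l1} by a factor of order $\log N$.

\begin{proposition}\label{prop:high}
If the $j$-th band contains a high eigenvalue and $\Bg$ is in the range of $\BQ_j$, then $\norm{\BPi\abs{\Bg}}^2\ge c\norm{\Bg}_1^2/n$.
\end{proposition}

The last two statements concern the low eigenvectors. Let $\Be_v$ be the indicator of $B_v$ divided by $\sqrt{s_v}$.

\begin{proposition}\label{prop:low}
The nonzero low eigenvalues are simple and can be written as $\mu_v\in[d_v/2,2d_v]$, $1\le v\le T$. They have real unit eigenvectors $\Bu_v=\Be_v+O(\delta_{k(v)-1})$. If $v<T$ and $k=k(v)$, then
\begin{equation}\label{eq:flip}
\abs{\Bu_v}=\Bu_v+2\eta_v\Bu_{v^+}+O(\delta_k^{1.8})\quad\text{for some }\eta_v\ge\delta_k^{1.02}/4 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:l1}
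We have $\norm{\Bu_v}_1\le3\sqrt{s_v}$ for $1\le v\le T$, and $\norm{\Bu_T}_1=2+O(b^{-K})$.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:proj}}

We use the standard resolvent argument \cite{Kato}. Consider a block with $r+1$ factors, and let $\BA_i$ average over the $i$-th factor. The operators
\[
\prod_{i\in S}(\BI-\BA_i)\prod_{i\notin S}\BA_i,\qquad S\subseteq\{1,\dots,r+1\},
\]
are mutually orthogonal projections that sum to the identity. On the range of each, $\BL_0$ is multiplication by the sum of the orders of the factors in $S$. Their norms on $\ell^1$, or on $\ell^2$, add up to at most $3^{r+1}\le C$.

Thus $\BL_0$ has at most $CK$ distinct eigenvalues, and some $R\in[\omega,2\omega]$ is at distance at least $c\omega/K$ from all of them. On the circle $\abs{\zeta}=R$ we then have $\norm{(\zeta-\BL_0)^{-1}}\le CK/\omega$ in both operator norms. Since $Kd_1/\omega\to0$, a Neumann series gives
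\[
\norm{(\zeta-\BL)^{-1}-(\zeta-\BL_0)^{-1}}\le CK^2d_1/\omega^2 .
\]
Integrating over the circle bounds the difference of the projections by $CK^2\Lambda^{-0.99}\le\Lambda^{-0.98}$. The choice $\omega=\Lambda/8$ gives the last claim.

\subsection{Proof of Proposition \ref{prop:high}}

Since $\beta2^j\ge\Lambda/2$, we have $\alpha2^j/4\ge\Lambda/b$. Proposition \ref{prop:proj} provides radii $R\in[\alpha2^j/4,\alpha2^j/2]$ and $R'\in[\beta2^j,2\beta2^j]$. Let $Z$ be the union of the blocks on which $\BL_0$ has an eigenvalue in $(R,R']$. We have $\Bg=1_{(R,R']}(\BL)\Bg$, while $1_{(R,R']}(\BL_0)\Bg$ is supported in $Z$. Therefore
\begin{equation}\label{eq:Z}
\sum_{x\notin Z}\abs{\Bg(x)}\le2\Lambda^{-0.98}\norm{\Bg}_1 .
\end{equation}

We claim that $\abs{Z}\le Cn$. A nonzero eigenvalue on $B_v$ is a sum of at most $2q$ terms, each equal to $a_v$ or $a_v'$. So if $B_v\subseteq Z$, then $a_v$ or $a_v'$ lies in $[R/(2q),R']$, an interval whose endpoints have ratio at most $C$. On a level $k$ with $r\ge1$, we have $a_v=\lceil\Lambda\rceil b^v$, and $a_v'$ is within a factor of two of $\sigma_k\lceil\Lambda\rceil^{-r}b^{-rv}$. Such a level therefore contributes at most $C$ blocks. The blocks with $r=0$ have at most $2T\Lambda^3\le n$ vertices in total, and the hub has at most $2n$. Hence $\abs{Z}\le3n+C\sum_k\sigma_k\le Cn$.

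Since $Z$ is a union of blocks, $\BPi_0$ preserves sums over $Z$. By Proposition \ref{prop:proj} and \eqref{eq:Z},
\[
\abs{Z}^{1/2}\norm{\BPi\abs{\Bg}}\ge\sum_{x\in Z}(\BPi\abs{\Bg})(x)\ge\sum_{x\in Z}\abs{\Bg(x)}-\Lambda^{-0.98}\norm{\Bg}_1\ge\tfrac12\norm{\Bg}_1,
\]
which proves the proposition.

\subsection{Proof of Proposition \ref{prop:low}}

Let $\BH=\BPi_0\BL_1\BPi_0$ and $H_{vz}=H_{zv}=\langle\BL_1\Be_v,\Be_z\rangle$. Counting edges gives, for $v\ge1$,
\begin{equation}\label{eq:H}
H_{vz}=-\frac{d_v}{\nu_v}\sqrt{\frac{s_v}{s_z}}\quad(z\in\ch(v)),\qquad
H_{vv}=d_v+\frac{d_{v^+}s_{v^+}}{\nu_{v^+}s_v}.
\end{equation}
The last term is absent for $v=T$, and off-diagonal entries vanish unless one index is a child of the other. Let $k=k(v)$. By \eqref{eq:delta}, the square root lies in $[\delta_{k-1}/2,2\delta_{k-1}]$ if $k\ge1$, and is at most $2\delta_0^{20}$ if $k=0$. In particular,
\begin{equation}\label{eq:first}
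\norm{(\BH-d_v)\Be_v}=O(\delta_{k-1}d_v).
\end{equation}

Let $\By$ be constant on each block. Then $(\BL-\BH)\By=(\BI-\BPi_0)\BL_1\By$. Since $\BPi$ commutes with $\BL$ and $\BPi(\BI-\BPi_0)=(\BPi-\BPi_0)(\BI-\BPi_0)$, Proposition \ref{prop:proj} gives
\begin{equation}\label{eq:quasi}
\norm{(\BL-d_v)\BPi\By}\le\norm{(\BH-d_v)\By}+4\Lambda^{-0.97}\norm{\By},\qquad\norm{\BPi\By-\By}\le\Lambda^{-0.98}\norm{\By}.
\end{equation}
Taking $\By=\Be_v$ shows that $\BL$ has an eigenvalue $\mu_v\in[d_v/2,2d_v]$. These $T$ intervals are disjoint, so together with $0$ they account for all $T+1$ low eigenvalues. Every eigenvalue other than $\mu_v$ is at distance at least $d_v/2$ from $d_v$. For real $\By$ with $\norm{\By}\le2$, \eqref{eq:quasi} therefore yields
\begin{equation}\label{eq:dist}
\operatorname{dist}(\By,\mathbb{R}\Bu_v)\le2\norm{(\BH-d_v)\By}/d_v+O(\Lambda^{-0.97}).
\end{equation}
Note that $\Lambda^{-0.97}\le\delta_i^{1.94}$ for all $i<\ell$. With the right choice of sign, \eqref{eq:first} and \eqref{eq:dist} give $\Bu_v=\Be_v+O(\delta_{k-1})$.

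Now let $v<T$. We add the first-order correction
\[
\By=\Be_v+\sum_z\xi_z\Be_z,\qquad\xi_z=\frac{H_{zv}}{d_v-d_z},
\]
where $z$ ranges over $v^+$ and the children of $v$ other than the hub. The first-order terms cancel, leaving
\[
(\BH-d_v)\By=(H_{vv}-d_v)\Be_v+H_{0v}\Be_0+\sum_z\xi_z(\BH-d_z)\Be_z .
\]
The first two terms are $O(\delta_k^2d_v)$, because $H_{0v}$ vanishes unless $k=0$. Since $\abs{d_v-d_z}\ge\frac12\max\{d_v,d_z\}$, we have
\[
\abs{\xi_z}\max\{d_v,d_z\}\le2\abs{H_{zv}}=O(\delta_{k-1}d_v).
\]
Applying \eqref{eq:first} to $z$, whose level is at least $k-1$, shows that the last sum is $O(\delta_{k-2}^2d_v)$. Moreover, $\norm{\By}=1+O(\delta_{k-1}^2)$ and $\langle\By,\Bu_v\rangle>0$. By \eqref{eq:dist} and \eqref{eq:delta},
\begin{equation}\label{eq:second}
\Bu_v=\By+O(\delta_k^{1.8}).
\end{equation}

All the entries $H_{zv}$ in the definition of $\By$ are negative. So $\xi_z>0$ for the children, which have $d_z>d_v$, and $\xi_{v^+}<0$. Set $\eta_v=-\xi_{v^+}$. The blocks are disjoint, and hence $\abs{\By}=\By+2\eta_v\Be_{v^+}$. By \eqref{eq:H} and \eqref{eq:d},
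\[
\frac{\delta_k^{1.02}}4\le\frac{\delta_kd_{v^+}}{4d_v}\le\eta_v=O(\delta_k).
\]
Finally, the modulus is nonexpansive and $\Be_{v^+}=\Bu_{v^+}+O(\delta_k)$. Thus \eqref{eq:flip} follows from \eqref{eq:second}.

\subsection{Proof of Proposition \ref{prop:l1}}

Fix $v$ and write $A=\norm{\Bu_v}_1$. Set $\rho=1/b$ if $v<T$, and $\rho=b^{-K}$ if $v=T$. By \eqref{eq:b} and \eqref{eq:d}, $\Lambda^{-1/2}\le\rho$ and $\sum_{1\le z<v}d_v/d_z\le2\rho$.

Let $\By=\BPi_0\Bu_v$, and let $y_z$ be its value on $B_z$. Then
\[
\sum_zs_zy_z=0,\qquad\sum_zs_z\abs{y_z}\le A,\qquad\norm{\Bu_v-\By}_1\le\Lambda^{-0.98}A,
\]
where the last bound is Proposition \ref{prop:proj}. Since $\BPi_0\BL_0=0$, we have $\BH\By-\mu_v\By=\BPi_0\BL_1(\By-\Bu_v)$. Therefore
\begin{equation}\label{eq:Hy}
\norm{\BH\By-\mu_v\By}_1\le4\Lambda^{-0.97}A,\qquad\norm{\BH\By}_1\le3d_vA .
\end{equation}
For $z\ge1$, the sum of $\BH\By$ over $B_z$ is
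\begin{equation}\label{eq:flux}
F_z=\frac{s_zd_z}{\nu_z}\sum_{w\in\ch(z)}(y_z-y_w)+\frac{s_{z^+}d_{z^+}}{\nu_{z^+}}(y_z-y_{z^+}),
\end{equation}
with the last term absent for $z=T$.

We first treat the indices $z>v$. A block is smaller than its children, so \eqref{eq:flux} gives $\abs{F_z}\le2d_zA$. Summing this bound and using \eqref{eq:Hy} and $\mu_v\ge d_v/2$, we get
\begin{equation}\label{eq:slowblocks}
\sum_{z>v}s_z\abs{y_z}=O(\rho A).
\end{equation}
For $v=T$ the sum is empty.

Next we show that $\By$ is nearly constant on the blocks with $z<v$. Let $\Delta_z=s_z\abs{y_z-y_0}$ and $\Delta=\sum_{z<v}\Delta_z$, and note that $\Delta_0=0$. For $1\le z<v$, solve \eqref{eq:flux} for $s_z(y_z-y_0)$ in its first term. Since $s_z\le s_w/4$ for $w\in\ch(z)$, and $\abs{F_z}\le3d_vA$ by \eqref{eq:Hy},
\[
\Delta_z\le\frac14\sum_{w\in\ch(z)}\Delta_w+\frac{3d_v}{d_z}A+\frac{d_{z^+}}{d_z}\,s_{z^+}\abs{y_z-y_{z^+}} .
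\]
The last term is at most $(\Delta_z+\Delta_{z^+})/b$ if $z^+<v$, and at most $d_vA/d_z$ if $z^+\ge v$. A node of the tree has at most one parent and two children. Summing over $z$ thus gives $\Delta\le(1/4+3/b)\Delta+8\rho A$, and so $\Delta=O(\rho A)$.

Combining this bound with \eqref{eq:slowblocks} and $\sum_zs_zy_z=0$ yields
\[
\abs{y_0}\sum_{z<v}s_z\le s_v\abs{y_v}+O(\rho A).
\]
Adding the contributions of $z<v$, $z=v$ and $z>v$, we obtain $A\le2s_v\abs{y_v}+O(\rho A)$. By the Cauchy--Schwarz inequality, $s_v\abs{y_v}\le\sqrt{s_v}$. Hence $A\le(2+O(\rho))\sqrt{s_v}$, which gives both upper bounds. For the lower bound, $\Bu_T\perp\one$ implies $\norm{\Bu_T}_1\ge2\Bu_T(x_*)\ge2-O(\Lambda^{-1/2})$.

\subsection{Proof of Theorem \ref{thm:main}}

Since $\mu_T\ge b/2>\beta$ and $J\ge0$, the filter $\BPhi$ vanishes on $\one^\perp$, and \eqref{eq:l1} is an equality. Consecutive nonzero low eigenvalues have ratio at least $b/4>\beta/\alpha$, and the high eigenvalues are further away still. So the range of each nonzero $\BQ_j$ is either the line through one $\Bu_v$ or a subspace spanned by high eigenvectors.

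\paragraph{A potential.}
Define a function $\BV$ of $\BL$ by
\[
\BV\one=\BV\Bu_T=0,\qquad\BV\Bu_v=\big(1+1/t_{k(v)}\big)\Bu_v\quad(1\le v<T),
\]
and let $\BV$ be multiplication by $3$ on the high eigenvectors. Write $\cV(\Bg)=\langle\BV\Bg,\Bg\rangle$. By \eqref{eq:LP},
\begin{equation}\label{eq:commute}
\sum_j\cV(\BQ_j\Bg)=\cV(\Bg)\quad\text{for all }\Bg .
\end{equation}
We claim that there is $c_0\in(0,1]$, depending only on $\alpha,\beta,\varepsilon$, such that
\begin{equation}\label{eq:drift}
\cV(\abs{\Bg})\le\cV(\Bg)-c_0\norm{\Bg}_1^2/n
\end{equation}
whenever $\Bg$ is in the range of some $\BQ_j$ and is not a multiple of $\Bu_T$.

Suppose first that $\Bg$ is a combination of high eigenvectors. Since $\BV\le2$ on the range of $\BPi$,
\[
\cV(\abs{\Bg})\le3\norm{\Bg}^2-\norm{\BPi\abs{\Bg}}^2=\cV(\Bg)-\norm{\BPi\abs{\Bg}}^2,
\]
and Proposition \ref{prop:high} gives \eqref{eq:drift}.

Otherwise, by homogeneity, we may take $\Bg=\Bu_v$ with $v<T$. Let $k=k(v)$, and expand the unit vector $\abs{\Bu_v}$ in eigenvectors of $\BL$. By \eqref{eq:flip}, the coefficient of $\Bu_{v^+}$ is at least $\delta_k^{1.02}/4$, and the energy orthogonal to $\Bu_v$ and $\Bu_{v^+}$ is $O(\delta_k^{3.6})$. In passing from $\Bu_v$ to $\Bu_{v^+}$, the eigenvalue of $\BV$ drops by at least
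\[
\frac1{t_k}-\frac1{t_{k+1}}\ge\frac1{2qt_k}\ge b^{-5qt_k}\ge\delta_k^{0.02}.
\]
Therefore
\[
\cV(\abs{\Bu_v})-\cV(\Bu_v)\le-\delta_k^{2.06}/16+O(\delta_k^{3.6})\le-\delta_k^3 .
\]
Proposition \ref{prop:l1} and \eqref{eq:delta} give $\norm{\Bu_v}_1^2/n\le18\delta_k^{40}\le\delta_k^3$. This proves \eqref{eq:drift}.

\paragraph{The last eigenvector.}
The energy of $\abs{\Bu_T}$ along $\one$ is $\tau=\norm{\Bu_T}_1^2/N$. Let $\chi$ be its energy orthogonal to both $\one$ and $\Bu_T$. The modulus does not increase differences along edges, so
\[
\mu_T(1-\tau-\chi)+\mu_{T-1}\chi\le\langle\BL\abs{\Bu_T},\abs{\Bu_T}\rangle\le\mu_T .
\]
Thus $\chi\le\tau\mu_T/(\mu_{T-1}-\mu_T)$. By Proposition \ref{prop:l1} and \eqref{eq:d},
\begin{equation}\label{eq:trap}
\tau=\frac{4+O(b^{-K})}{N},\qquad\chi=\frac{O(b^{-K})}{N},\qquad\cV(\abs{\Bu_T})\le3\chi .
\end{equation}

\paragraph{Iteration.}
The case $m=0$ of the theorem is trivial. For a path $p=(j_1,\dots,j_m)$ with $m\ge1$, let $\Bg_p=\BQ_{j_m}\BU[(j_1,\dots,j_{m-1})]\Bf$, so that $\BU[p]\Bf=\abs{\Bg_p}$. Call $p$ \emph{trapped} if $\Bg_p$ is a multiple of $\Bu_T$, and \emph{free} otherwise. Split $E_m=E_m(\Bf)$ into the energy $E_m'$ of the trapped paths and the energy $E_m''$ of the free paths. Define
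\[
X_m=\sum_{\abs{p}=m,\ p\text{ free}}\norm{\Bg_p}_1^2,\qquad Y_m=\sum_{\abs{p}=m}\cV(\Bg_p).
\]
Then $E_1=1$, $X_m\ge E_m''$ and $E_m''\le Y_m\le3E_m''$. Equality in \eqref{eq:l1}, together with \eqref{eq:commute}--\eqref{eq:trap}, gives
\begin{equation}\label{eq:rec}
E_{m+1}=E_m-\tau E_m'-\frac{X_m}{N},\qquad Y_{m+1}\le Y_m-\frac{c_0X_m}{n}+3\chi E_m' .
\end{equation}

Set $\kappa=10n/(c_0N)$, which is at most $C/\log N$ by \eqref{eq:n}. For large $N$ we have $\kappa\le1/6$ and $\chi\le\tau\le5/N$. In particular, $E_m'\le E_m-\kappa Y_m$ and $E_m+\kappa Y_m\le E_m'+2E_m''$. By \eqref{eq:rec},
\begin{align*}
E_{m+1}-\kappa Y_{m+1}&\ge E_m-\kappa Y_m-(\tau+\chi)E_m'\ \ge\ (1-\tau-\chi)(E_m-\kappa Y_m),\\
E_{m+1}+\kappa Y_{m+1}&\le E_m+\kappa Y_m-(\tau-\chi)E_m'-\frac{10}{N}E_m''\ \le\ (1-\tau+\chi)(E_m+\kappa Y_m).
\end{align*}
Since $Y_1\le3$, it follows that
\[
(1-3\kappa)(1-\tau-\chi)^{m-1}\le E_m\le(1+3\kappa)(1-\tau+\chi)^{m-1}.
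\]
Taking logarithms and using \eqref{eq:trap} and $b^{-K}\le N^{-c}$ proves \eqref{eq:profile}.

The second part of \eqref{eq:rec} also gives $Y_{m+1}\le(1-c_0/(3n))Y_m+3\chi$. Hence
\[
E_m''\le Y_m\le3e^{-c_0(m-1)/(3n)}+9n\chi/c_0 .
\]
The trapped paths carry energy at most $\norm{\Bu_T-\Be_T}^2=O(1/\Lambda)$ outside $x_*$. Adding these two bounds and using \eqref{eq:n} and \eqref{eq:trap} proves \eqref{eq:condense}.

\section{Conclusion}

For band-limited wavelets, depth of order $N$ can be necessary for all mean-zero signals on an unweighted graph at once. An explanation of the fast decay observed in \cite{ZL} must therefore use properties of the graph, and cannot rest on the signal alone. Among all unweighted graphs, the most that a bounded number of layers can guarantee, even for the best mean-zero signal, is a fraction of order $1/\log N$ of the energy.

The results have several limitations. We do not close the factor of two between the exponent $4m/N$ in \eqref{eq:profile} and the exponent $2m/N$ from \eqref{eq:ZL}. Theorem \ref{thm:main} is asymptotic, and our proof needs $N$ far beyond the size of any dataset, although Proposition \ref{prop:weighted} applies from $N=5$. Wavelets that are not band-limited are covered only on weighted graphs. Finally, we have shown that the bound $c/\log(1+\bar d)$ of Proposition \ref{prop:noise} is sharp only for degrees that are polynomial in $N$. We do not know whether it remains sharp, up to nearly linear depth, for graphs of bounded degree.

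\end{document}
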